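# POLYCAL: MINIMAX NOISE CALIBRATION FOR FEDERATED PROTOTYPE DISPERSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling noise inflates the disagreement between class prototypes held by different clients. The split-half calibration of FedNASC estimates the population dispersion $D^\star$ with bias $O(\nu D^\star)+O(\nu^{3/2})$, where $\nu$ is the prototype noise, under a local perturbation assumption. We introduce PolyCal, which replaces the normalized class mean by a polynomial statistic whose expectation points exactly in the population direction. We compute its bias exactly and bound its variance independently of the dimension, for all feature laws on the sphere with nonzero means. Under the FedNASC assumptions, with $n$ examples per client, the bias is at most $2^{1-n}$ and has order $\nu^{\lceil n/2\rceil}$. When the feature means have norm at least $r$, we determine the minimax bias within a factor of four, and exactly for two clients. For $r\ge\sqrt3/2$, we determine the minimax squared error up to absolute constants. With $K$ equally weighted clients it is

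$$
\frac1n\Big(\frac{1-r}{1+r}\Big)^{2\lceil n/2\rceil}+\frac{1-r^2}{nK}.
$$

For every $r$, a support of order $\log K/\log\frac1{1-r^2}$ is necessary and sufficient for squared error $O(1/K)$.

## 1 INTRODUCTION

A federated server may need to decide whether a class occupies one region of feature space or several. FedNASC (Anonymous, 2026) bases this decision on the angular dispersion $\widetilde d$ of the client prototypes, from which it subtracts a split-half noise floor $\widetilde\nu$. Its main theorem states that, for a fixed encoder,

$$
\mathbb E[\widetilde d-\widetilde\nu]=D^\star+O(\nu_{\max}D^\star)+O(\nu_{\max}^{3/2}). \tag{1}
$$

This guarantee leaves a first-order bias. Equations (84) and (90) of that paper identify it as

$$
-\sum_{i\ne j}a_{ij}(\nu_i+\nu_j)(1-\langle\mu_i,\mu_j\rangle),
$$

in the notation of Section 3. The term is present whenever noisy clients have different directions, and it does not shrink as clients are added. The theorem also has a narrow scope: under i.i.d. sampling, its hypotheses confine every feature to within $30^\circ$ of its class direction. It provides neither a variance bound nor a lower bound.

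We calibrate on the client instead. The inner product of two independent features is unbiased for the squared norm of their mean. Products of such inner products can therefore estimate a polynomial approximation of the normalizing factor without bias. The best bias requires a polynomial whose degree is essentially the entire sample size, and the main difficulty is to control the variance at that degree.

The paper makes three contributions.

- **Exact calibration.** A tuning-free estimator replaces (1) by an identity with an exponentially small remainder. It needs no local assumption and has the same first-order fluctuation as the ordinary prototype.
- **Matching lower bounds.** We determine the minimax bias for arbitrary weights and supports. We also determine the minimax risk on classes large enough to contain every law allowed in (1). The lower bounds apply even to estimators that see all raw features.
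- **Computation.** The risk-optimal prototype takes $O(nd+n^2)$ operations. The tuning-free prototype has an unbiased polynomial-time evaluation for every feature law.

## 2 RELATED WORK

**Bias reduction for functions of a mean.** Jiao & Han (2020) analyze jackknife, bootstrap and Taylor corrections in the binomial model. For an $s$-smooth function of a high-dimensional mean, Zhou et al. (2021) and Koltchinskii & Li (2023) obtain remainders of order $(\mathfrak d/n)^{s/2}$, where $\mathfrak d$ is an effective dimension. Chang & Kuchibhotla (2026) sharpen these bounds and prove efficiency for infinitely smooth functions using corrections of order about $\log n$. These general results already allow bias of higher order than (1). They do not identify the exact bias for the normalization map, its optimal exponential rate, or the minimax risk across many small samples.

**Product statistics.** Our prototypes are U-statistics (Hoeffding, 1948). The closest construction is that of Jabbar et al. (2026), who use products of inner products to estimate a truncated series for the squared von Mises–Fisher concentration. Cyclic averaging of products follows Chopin et al. (2024). Our randomized evaluation uses the classical Gaussian representation of sums over pairings; Mukerji & Yang (2022) use Gaussian products similarly for permanents. The additional ingredient here is a distribution-free variance bound at full degree.

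**Polynomial approximation and moment matching.** The pairing of polynomial estimators with moment-matching priors goes back to Lepski et al. (1999) and Cai & Low (2011). Tian et al. (2017) and Vinayak et al. (2019) use moment matching for populations of binomial parameters. Lee & Valiant (2021) and a recent preprint (arXiv:2612.48663) study threshold functionals of such populations, the scalar setting closest to our lower bounds. Eremenko & Yuditskii (2007) found the exact asymptotics for approximating the sign function on two intervals. We show that this scalar quantity governs dispersion estimation in every dimension.

## 3 METHODOLOGY

### 3.1 Problem Formulation

Fix a class and an encoder that is independent of the sample. Client $k\in\{1,\dots,K\}$ holds $n_k$ i.i.d. features with law $P_k$ on $\mathbb S^{d-1}$, where $K,d\ge2$. Clients are independent, and each mean $m_k$ is nonzero. Write

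$$
\rho_k=\|m_k\|,\quad \mu_k=\frac{m_k}{\rho_k},\quad \sigma_k^2=1-\rho_k^2,\quad v_k=\frac{\sigma_k^2}{n_k\rho_k^2},\quad N_k=\Big\lceil \frac{n_k}2\Big\rceil,\quad \Pi_k=I-\mu_k\mu_k^\top .
$$

The ordinary prototype is $p_k=\bar X_k/\|\bar X_k\|$. Its noise is $\nu_k=\mathbb E[1-\langle p_k,\mu_k\rangle]$.

Given positive weights $w_k$ summing to one, put

$$
a_{ij}=\frac{w_iw_j}{1-\sum_kw_k^2}\quad(i\ne j),\qquad \alpha_i=\sum_{j\ne i}a_{ij}.
$$

Then $\sum_i\alpha_i=1$, and equal weights give $\alpha_i=1/K$. The target, as in FedNASC, is

$$
D^\star=1-\sum_{i\ne j}a_{ij}\langle\mu_i,\mu_j\rangle .
$$

### 3.2 Client-Side Polynomial Prototypes

We drop the client index. For a design parameter $r\in(0,1]$, take the Chebyshev nodes of $[r^2,1]$,

$$
q_l=\frac{1+r^2}2+\frac{1-r^2}2\cos\frac{(2l-1)\pi}{2N},\qquad 1\le l\le N.
$$

For $0\le j<N$, define

$$
\gamma_j=\frac2\pi\int_0^\infty\frac{ds}{(q_{j+1}+s^2)\prod_{l\le j}(1+s^2/q_l)},\qquad
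H_j(x_0,\dots,x_{2j})=x_0\prod_{l=1}^j\Big(1-\frac{\langle x_{2l-1},x_{2l}\rangle}{q_l}\Big).
$$

The **cyclic prototype** is

$$
V^{\mathrm{cyc}}=\sum_{j=0}^{N-1}\frac{\gamma_j}n\sum_{i=1}^nH_j(X_i,X_{i+1},\dots,X_{i+2j}), \tag{2}
$$

with indices taken modulo $n$. It uses only the $n$ inner products of neighboring features. Once the $\gamma_j$ are tabulated, it costs $O(nd+n^2)$ operations.

The **symmetric prototype** has no tuning parameter. It takes $r=1$, so that $q_l=1$ and $\gamma_j=c_j:=4^{-j}\binom{2j}j$, and averages over all ordered tuples of distinct indices:

$$
V^{\mathrm{sym}}=\sum_{j=0}^{N-1}c_j\operatorname*{avg}_{i_0,\dots,i_{2j}\ \mathrm{distinct}}X_{i_0}\prod_{l=1}^j\big(1-\langle X_{i_{2l-1}},X_{i_{2l}}\rangle\big). \tag{3}
$$

### 3.3 Server-Side Dispersion Estimate

Each client uploads one vector $V_k\in\mathbb R^d$, without normalizing it. The server returns

$$
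\widehat D=1-\sum_{i\ne j}a_{ij}\langle V_i,V_j\rangle . \tag{4}
$$

We write $\widehat D^{\mathrm{cyc}}$ and $\widehat D^{\mathrm{sym}}$ for the two versions.

## 4 THEORETICAL ANALYSIS

The letter $C$ and the relation $\asymp$ refer to absolute constants. Appendix B contains all proofs.

**Theorem 1 (Exact calibration).** *For arbitrary feature laws with nonzero means, $\mathbb EV_k^{\mathrm{sym}}=(1-\varepsilon_k)\mu_k$, where*

$$
\varepsilon_k=2\Pr\Big\{\mathrm{Bin}\Big(2N_k-1,\frac{1-\rho_k}2\Big)\ge N_k\Big\}\le\frac{(1-\rho_k^2)^{N_k}}{1+\rho_k\sqrt{N_k}} .
$$

*Consequently,*

$$
\mathbb E\widehat D^{\mathrm{sym}}-D^\star=\sum_{i\ne j}a_{ij}(\varepsilon_i+\varepsilon_j-\varepsilon_i\varepsilon_j)\langle\mu_i,\mu_j\rangle,
\qquad
|\mathbb E\widehat D^{\mathrm{sym}}-D^\star|\le2\sum_k\alpha_k\varepsilon_k . \tag{5}
$$

*If every $n_k\ge3$, then also*

$$
\mathbb E\big\|V_k^{\mathrm{sym}}-\mathbb EV_k^{\mathrm{sym}}-\rho_k^{-1}\Pi_k\bar X_k\big\|^2\le Cv_k^2,
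\qquad
\operatorname{Var}\widehat D^{\mathrm{sym}}\le C\alpha_{\max}\min\{1,\ v_{\max}D^\star+v_{\max}^2\}. \tag{6}
$$

The vector $\rho_k^{-1}\Pi_k\bar X_k$ is also the linear term of $p_k-\mu_k$. Thus the bias reduction costs nothing in first-order variance.

**Corollary 2 (Improvement under the FedNASC hypotheses).** *Suppose that $p_k=(\mu_k+\xi_k)/\|\mu_k+\xi_k\|$ with $\|\xi_k\|<1/2$ almost surely, as required by Assumption 8 of Anonymous (2026). For every integer $1\le M\le\lceil n_{\min}/2\rceil$,*

$$
|\mathbb E\widehat D^{\mathrm{sym}}-D^\star|\le2\min\{2^{-n_{\min}},\ (5M\nu_{\max})^M\}.
$$

*The same bound holds for $\widehat D^{\mathrm{cyc}}$ with $r=1$.*

At the smallest support used by FedNASC, $n=5$, both remainders in (1) are replaced by $O(\nu_{\max}^3)$.

For $0<r<1$, let $\mathcal P_r$ be the set of configurations with all $\rho_k\ge r$. Define

$$
\mathcal B(r)=\inf_T\sup_{\mathcal P_r}|\mathbb ET-D^\star|,\qquad
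\mathcal R(r)=\inf_T\sup_{\mathcal P_r}\mathbb E(T-D^\star)^2 .
$$

Here $T$ is any integrable, possibly randomized, function of the pooled features. Put $\beta=(1-r)/(1+r)$ and

$$
L_n(r)=\min_{\deg P\le n}\ \max_{r\le|x|\le1}|P(x)-\operatorname{sgn}x| .
$$

**Theorem 3 (Minimax bias and risk).** *The following hold for all dimensions, weights and supports.*

*(a) For every $0<r<1$,*

$$
\tfrac12\sum_k\alpha_kL_{n_k}(r)\le\mathcal B(r)\le2\sum_k\alpha_kL_{n_k}(r),
\qquad
\frac{r\beta^N}{\sqrt{\pi(N+1)}}\le L_n(r)\le\frac{2\beta^N}{1+r\sqrt N},
$$

*where $N=\lceil n/2\rceil$. For $K=2$,*

$$
\mathcal B(r)=\frac{L_{n_1}(r)+L_{n_2}(r)}{1+L_{n_1}(r)L_{n_2}(r)}.
$$

*(b) For $\sqrt3/2\le r<1$,*

$$
\mathcal R(r)\asymp\Big(\sum_k\frac{\alpha_k\beta^{N_k}}{\sqrt{N_k}}\Big)^2+(1-r^2)\sum_k\frac{\alpha_k^2}{n_k}.
$$

*In this range, $\widehat D^{\mathrm{cyc}}$ with design parameter $r$ attains both $\mathcal B(r)$ and $\mathcal R(r)$ up to absolute constants.*

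The class $\mathcal P_{\sqrt3/2}$ contains every configuration in Corollary 2. For fixed $r$ and $n\to\infty$, Theorem 1 of Eremenko & Yuditskii (2007) further gives $L_n(r)\sim(1+r)\beta^N/\sqrt{\pi rN}$.

The next result concerns the tuning-free estimator. Fix a unit vector $e$, and let $Q_x$ be the law on $\{e,-e\}$ with mean $xe$.

**Theorem 4 (Optimality without tuning).**

*(a) Let client $i$ have law $Q_x$ and all other clients have law $Q_1$. Suppose an estimator has bias $o((1-x^2)^{N_i-1})$ as $|x|\to1$. Then, for every $\rho\in(0,1)$, its larger absolute bias at $x=\pm\rho$ is at least $2\alpha_i\varepsilon_i$. The estimator $\widehat D^{\mathrm{sym}}$ attains equality for every $\rho$.*

*(b) Fix the weights and supports, with $n_i$ odd. There is $c>0$ such that, for all small $\theta>0$, every estimator has absolute bias at least $c\theta^{2N_i}$ at some configuration whose features all lie within angle $\theta$ of one point. Such configurations have $\nu_{\max}\le2\theta^2$. Hence the order $\lceil n_{\min}/2\rceil$ in Corollary 2 cannot be raised when $n_{\min}$ is odd.*

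*(c) Take equal weights and equal supports $n\ge3$, and put $h(r)=\log\frac1{1-r^2}$. If $nh(r)\ge\log K$, then $\widehat D^{\mathrm{sym}}$ has squared error at most $C/K$ on $\mathcal P_r$. If $nh(r)\le10^{-4}\log K$ and $K$ exceeds an absolute constant, then $\mathcal R(r)\ge K^{-1/3}$.*

For comparison, when $D^\star\asymp1$ and $\nu_k\asymp1/n$, the first-order bias of split-half calibration requires $n$ of order at least $\sqrt K$ for squared error $O(1/K)$.

**Proposition 5 (Polynomial-time evaluation).** *For $n\ge3$, there is a randomized vector $\Psi$ with $\mathbb E[\Psi\mid X_1,\dots,X_n]=V^{\mathrm{sym}}$ and $\mathbb E\|\Psi-V^{\mathrm{sym}}\|^2\le n^4\sigma^2$. Each draw costs $O(nd)$ operations after $O(n^2d)$ preprocessing. If client $k$ uploads the average of $n_k^5$ draws, then (5) remains exact and $\operatorname{Var}\widehat D\le C\alpha_{\max}\min\{1,v_{\max}\}$.*

## 5 NUMERICAL COMPARISON

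Let client $k$ have features $0.9\mu_k+\sqrt{0.19}\,Y$, with $Y$ uniform on the unit sphere of $\mu_k^\perp$. Give all clients support $n=n_a+n_b$, split as evenly as possible, and put $u=0.19/0.81$. As $d\to\infty$, inner products involving independent noise vectors vanish. The split-half bias therefore tends to

$$
(1-D^\star)\frac{u}{n+u}-\frac{2n_an_b}{n^2}\Big(1-\frac1{\sqrt{(1+u/n_a)(1+u/n_b)}}\Big).
$$

Table 1 evaluates this expression and (5).

**Table 1: Bias from the closed-form expressions.**

| $n$ | Split-half, $D^\star=0$ | Symmetric, $D^\star=0$ | Split-half, $D^\star=1/4$ | Symmetric, $D^\star=1/4$ |
|---|---|---|---|---|
| 5 | $2.1\times10^{-3}$ | $4.6\times10^{-3}$ | $-9.1\times10^{-3}$ | $3.5\times10^{-3}$ |
| 11 | $4.4\times10^{-4}$ | $2.3\times10^{-5}$ | $-4.8\times10^{-3}$ | $1.7\times10^{-5}$ |
| 21 | $1.2\times10^{-4}$ | $4.3\times10^{-9}$ | $-2.6\times10^{-3}$ | $3.2\times10^{-9}$ |

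Split-half calibration has the smaller bias at $n=5$ and $D^\star=0$, where its first-order term vanishes. The symmetric prototype has the smaller absolute bias in the other five cases.

## 6 CONCLUSION

Polynomial prototypes remove the first-order bias of split-half calibration and reach the optimal order of bias, with dimension-free variance. Three limitations remain. For $r<\sqrt3/2$, we determine the minimax bias and the support threshold, but not the full risk up to constants. The general evaluation algorithm is polynomial but expensive. Finally, the results concern a fixed encoder, so they do not address reuse of training data or downstream accuracy.

## A RANDOMIZED EVALUATION ALGORITHM

Let $\mathcal E$ be the event that $\langle X_a,X_b\rangle\ge0$ for all $a,b$. One draw of $\Psi$ is produced as follows.

1. On $\mathcal E$, permute the sample uniformly and return $\sum_{j<N}c_jH_j(X_1,\dots,X_{2j+1})$, with all $q_l=1$.
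2. Otherwise, delete one uniformly chosen feature if $n$ is even. In the remaining steps, write the sample size as $n=2J+1$.
3. Draw $u$ uniformly from $[0,1]$. Independently, draw $(g_0,g)\in\mathbb R\times\mathbb R^d$ with density $W/(2^JJ!)$ relative to the standard Gaussian law, where
$$W=\frac1n\sum_{l=1}^n\big(g_0^2+\langle g,X_l\rangle^2\big)^J.$$
4. Return
$$\Psi=\frac1W\sum_{a=1}^nX_a\operatorname{Re}\prod_{l\ne a}\big(g_0+\mathrm iu\langle g,X_l\rangle\big).$$

For Step 3, choose $l$ uniformly. Give $(g_0,\langle g,X_l\rangle)$ a uniform angle and an independent $\chi^2_{2J+2}$ squared radius, and leave the orthogonal component of $g$ standard Gaussian. Prefix and suffix products evaluate Step 4 in $O(nd)$ operations.

## B PROOFS

### B.1 Preliminaries

For a random vector, write $\operatorname{Var}V=\mathbb E\|V-\mathbb EV\|^2$.

We use the theorem of Banach (1938): a symmetric $k$-linear form $B$ on a real Hilbert space satisfies

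$$
\sup_{\|h_1\|=\dots=\|h_k\|=1}|B[h_1,\dots,h_k]|=\sup_{\|h\|=1}|B[h,\dots,h]| .
$$

It extends to vector-valued $B$ by taking inner products with unit vectors.

**Lemma 6 (Variance of the pairwise statistic).** *Let the $V_i$ be independent, and put $\bar\theta_i=\sum_{j\ne i}a_{ij}\mathbb EV_j$. Then*

$$
\operatorname{Var}\widehat D\le4\sum_i\operatorname{Var}\langle V_i,\bar\theta_i\rangle+2\sum_{i\ne j}a_{ij}^2\operatorname{Var}V_i\operatorname{Var}V_j .
$$

*If all $\mathbb E\|V_i\|^2\le C$, this is at most $C'\sum_i\alpha_i^2\operatorname{Var}V_i$.*

*Proof.* With $U_i=V_i-\mathbb EV_i$,

$$
\mathbb E\widehat D-\widehat D=2\sum_i\langle U_i,\bar\theta_i\rangle+2\sum_{i<j}a_{ij}\langle U_i,U_j\rangle .
$$

All summands are uncorrelated, and $\mathbb E\langle U_i,U_j\rangle^2\le\operatorname{Var}V_i\operatorname{Var}V_j$. For the last claim, use $\|\bar\theta_i\|\le\sqrt C\alpha_i$ and $\sum_ja_{ij}^2\le\alpha_i^2$. ∎

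In B.2–B.4 we fix one client, put $J=N-1$, and reuse $k$ as a degree.

### B.2 The Exact Residual

By independence, either prototype has expectation $A(\rho)\mu$, where

$$
A(x)=x\sum_{j=0}^{N-1}\gamma_j\prod_{l\le j}(1-x^2/q_l).
$$

**Lemma 7 (Residual identity).** *Let $\omega(q)=\prod_{l=1}^N(1-q/q_l)$. For $0<x\le1$,*

$$
1-A(x)=\omega(x^2)I(x),\qquad I(x)=\frac2\pi\int_0^\infty\frac{x\,ds}{(x^2+s^2)\,\omega(-s^2)},
$$

*and*

$$
\frac r{\sqrt{\pi(N+1)}}\le I(x)\le\frac1{1+x\sqrt N}.
$$

*Proof.* Put $R_j=\prod_{l\le j}(q_l-x^2)/(q_l+s^2)$. Then

$$
R_j-R_{j+1}=R_j\frac{x^2+s^2}{q_{j+1}+s^2}.
$$

Sum over $j<N$, multiply by $2x/(\pi(x^2+s^2))$, and integrate over $s>0$. This proves the identity.

Since $\omega(-s^2)\ge1+Ns^2$,

$$
I(x)\le\frac2\pi\int_0^\infty\frac{x\,ds}{(x^2+s^2)(1+Ns^2)}=\frac1{1+x\sqrt N}.
$$

The substitution $s=xt$ shows that $I$ is decreasing. Hence $I(x)\ge I(1)\ge\frac2\pi\int_0^\infty e^{-(N+1)s^2/r^2}ds$, which is the stated lower bound. ∎

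**Lemma 8 (Chebyshev design).** *For $r<1$,*

$$
\frac{r\beta^N}{\sqrt{\pi(N+1)}}\le L_n(r)\le\max_{r\le x\le1}|1-A(x)|\le\frac{2\beta^N}{1+r\sqrt N}.
$$

*Proof.* The polynomial $\omega$ is the Chebyshev polynomial of $[r^2,1]$, normalized at zero. We have $(1+r^2)/(1-r^2)=(\beta+\beta^{-1})/2$. Its maximum modulus on that interval is therefore $2\beta^N/(1+\beta^{2N})\in[\beta^N,2\beta^N]$, attained with alternating signs at $N+1$ points. Lemma 7 gives the upper bounds.

A best approximant $P$ to the sign function can be taken odd, so its degree is at most $2N-1$. Suppose its error were below the stated lower bound. By Lemma 7, $P-A$ would alternate strictly in sign at $N+1$ points of $[r,1]$. This is impossible because $(P-A)/x$ is a polynomial of degree at most $N-1$ in $x^2$. ∎

**Lemma 9 (Tuning-free design).** *For $r=1$,*

$$
A'(x)=\kappa(1-x^2)^J,\qquad \kappa=\sum_{j\le J}c_j=\frac{(2J+1)!!}{(2J)!!}\le\sqrt n .
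$$

*Moreover, $1-A(\rho)$ equals the quantity $\varepsilon$ of Theorem 1 and satisfies the bound stated there.*

*Proof.* By Lemma 7, $1-A$ has a zero of order $N$ at $1$. Since $A$ is odd, $A'$ has zeros of order $J$ at both $1$ and $-1$. Its degree is at most $2J$, which gives the form of $A'$.

The two expressions for $\kappa$ come from $A'(0)$ and $A(1)=1$. Its bound follows from $\kappa=(2J+1)c_J$ and the standard inequality $c_j\le(2j+1)^{-1/2}$.

The expected majority of $2N-1$ independent signs with mean $x$ is also an odd polynomial of degree at most $2N-1$. It differs from $1$ by $O((1-x)^N)$, so the same argument identifies it with $A$. This gives the binomial formula, and Lemma 7 gives the bound. ∎

### B.3 A Uniform Coefficient Bound

Write $[z^k]$ for the coefficient of $z^k$, and define

$$
\tau_{j,k}=\sup_{|\eta|\le\rho}\big|[z^k](\sigma^2-2\sigma\eta z-\sigma^2z^2)^j\big| .
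$$

This vanishes for $k>2j$.

**Lemma 10 (Coefficient bound).** *For $1\le k\le2j$,*

$$
\tau_{j,k}\le C\sigma^jj^{1/4}\binom{2j}k^{1/2}. \tag{7}
$$

*If $\sigma\ge1/2$, then also*

$$
\tau_{j,k}\le Ce^{-j\rho^2/4}\binom{2j}k^{1/2}\big(1+\min\{k,2j-k\}\big)^{-1/4}. \tag{8}
$$

*Proof.* For $k=2j$, the coefficient has modulus $\sigma^{2j}$, and both bounds hold. Otherwise put

$$
p=\frac k{2j},\qquad \vartheta=2jp(1-p),\qquad s^2=\frac p{1-p}.
$$

For $z=se^{\mathrm i\varphi}$, direct expansion gives

$$
|\sigma(1-z^2)-2\eta z|^2+\big(2\sigma s\cos\varphi+\eta(1-s^2)\big)^2=(\sigma^2+\eta^2)(1+s^2)^2 .
$$

Set $y_1=2\sigma\sqrt{p(1-p)}\cos\varphi$ and $y_2=\eta(1-2p)$. Since $\sigma^2+\eta^2\le1$,

$$
|\sigma(1-z^2)-2\eta z|\le(1+s^2)e^{-(y_1+y_2)^2/2}.
$$

Stirling's inequalities give

$$
s^{-2k}(1+s^2)^{2j}=p^{-k}(1-p)^{-(2j-k)}\le C\sqrt\vartheta\binom{2j}k .
$$

Cauchy's formula on $|z|=s$ now yields

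$$
\tau_{j,k}\le C\sigma^j\vartheta^{1/4}\binom{2j}k^{1/2}\sup_{|\eta|\le\rho}\frac1{2\pi}\int_0^{2\pi}e^{-j(y_1+y_2)^2/2}\,d\varphi .
$$

Bounding the integrand by one proves (7).

For (8), use $(y_1+y_2)^2\ge y_1^2/3-y_2^2/2$ and $|y_2|\le\rho$. When $\sigma\ge1/2$, the average is at most

$$
e^{j\rho^2/4}\,\frac1{2\pi}\int_0^{2\pi}e^{-\sigma^2\vartheta\cos^2\varphi/3}\,d\varphi\le Ce^{j\rho^2/4}\vartheta^{-1/2}.
$$

Finally, $\sigma^j\le e^{-j\rho^2/2}$ and $\vartheta\ge(1+\min\{k,2j-k\})/4$. ∎

### B.4 Variance of the Prototypes

**Lemma 11 (Symmetric prototype).** *For $n\ge3$,*

$$
\mathbb E\|V^{\mathrm{sym}}-\mathbb EV^{\mathrm{sym}}-\rho^{-1}\Pi\bar X\|^2\le Cv^2,\qquad \operatorname{Var}V^{\mathrm{sym}}\le C\min\{1,v\}.
$$

*Proof.* We may assume $\sigma>0$. Note that $J\ge1$ and $2J+1\le n\le4J$.

*Step 1: orthogonal expansion.* The map (3) is symmetric and affine in each argument. On the diagonal it equals

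$$
f(w)=w\sum_{j\le J}c_j(1-\|w\|^2)^j.
$$

Put $Y_i=X_i-m$, so that $\mathbb E\|Y_i\|^2=\sigma^2$. Expanding in the $Y_i$ gives

$$
V^{\mathrm{sym}}=f(m)+Df(m)\bar Y+\sum_{k\ge2}\sum_{i_1<\dots<i_k}B_k[Y_{i_1},\dots,Y_{i_k}],
$$

where $B_k$ is symmetric and $k$-linear, and $\binom nkB_k[h,\dots,h]=[z^k]f(m+zh)$.

Terms with different index sets are orthogonal. By Banach's theorem, the double sum has second moment at most

$$
\Gamma=\sum_{k=2}^{2J+1}\frac{b_k^2}{\binom nk},\qquad b_k=\sup_{\|h\|=1}\|[z^k]f(m+\sigma zh)\| .
$$

Since $1-\|m+\sigma zh\|^2=\sigma^2-2\sigma\langle m,h\rangle z-\sigma^2z^2$,

$$
b_k\le\sum_{j=1}^Jc_j(\rho\tau_{j,k}+\sigma\tau_{j,k-1}),\qquad k\ge2. \tag{9}
$$

The next two steps prove $\Gamma\le C\min\{1,v\}^2$.

*Step 2: the case $\sigma<1/2$.* Apply the triangle inequality over $j$ in the weighted $\ell^2$ norm defining $\sqrt\Gamma$.

The term $j=1$ contributes at most $C\sigma^2/n$. Indeed, $\tau_{1,1}\le2\sigma$ and $\tau_{1,2}=\sigma^2$, while $\binom n2$ and $\binom n3$ are at least $n^2/9$.

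For $j\ge2$, use (7) together with

$$
\max\Big\{\binom{2j}k,\binom{2j}{k-1}\Big\}\le\binom{2j+1}k\le\Big(\frac{2j+1}n\Big)^2\binom nk,\qquad k\ge2 .
$$

At most $2j$ values of $k$ occur, so this term contributes at most $Cj^2\sigma^j/n$. Summing over $j$ gives $\sqrt\Gamma\le C\sigma^2/n\le C\min\{1,v\}$.

*Step 3: the case $\sigma\ge1/2$.* For $1\le k\le2J$, define

$$
t_k=\Big(J\binom{2J}k\Big)^{-1/2}\sum_{j=1}^Jc_j\tau_{j,k}.
$$

We have $\binom nk\ge\binom{2J}k$ and $\binom n{k+1}\ge\frac{2J+1}{k+1}\binom{2J}k$. With $x=J\rho^2/4$, inequality (9) gives

$$
\Gamma\le8x\sum_{k=2}^{2J}t_k^2+\sum_{k=1}^{2J}(k+1)t_k^2 . \tag{10}
$$

Put $y_j=j/J$. Using (8), $c_j\le j^{-1/2}$ and $\binom{2j}k\le y_j^k\binom{2J}k$, we obtain

$$
t_k\le\frac CJ\sum_{k/2\le j\le J}y_j^{(k-1)/2}e^{-xy_j}\big(1+\min\{k,2j-k\}\big)^{-1/4}. \tag{11}
$$

Comparison with an integral gives $J^{-1}\sum_{j\ge1}^Je^{-xy_j/2}\le C/(1+x)$. Also $y^{1/2}e^{-xy/2}\le C(1+x)^{-1/2}$ on $(0,1]$. Hence

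$$
t_1\le C(1+x)^{-1},\qquad t_2\le C(1+x)^{-3/2}.
$$

Now let $k\ge3$. Considering $j\ge k$ and $j<k$ separately, the last factor in (11) is at most

$$
k^{-1/4}+(k/j)^{1/4}\le y_j^{-1/4}\big(k^{-1/4}+(k/J)^{1/4}\big).
$$

On $(0,1]$ we have $e^{-xy}\le C((1+x)y)^{-3/2}$. Since $k/2-9/4\ge-3/4$ and $k\le2J$, another integral comparison gives $J^{-1}\sum_{j=1}^Jy_j^{k/2-9/4}\le C/k$. Therefore

$$
t_k\le\frac{C}{(1+x)^{3/2}\,k}\big(k^{-1/4}+(k/J)^{1/4}\big).
$$

The sum $\sum_{k\le2J}\big(k^{-3/2}+(kJ)^{-1/2}\big)$ is bounded, so $\sum_{k\ge2}kt_k^2\le C(1+x)^{-3}$. Substituting into (10) gives $\Gamma\le C(1+x)^{-2}$. This suffices because $1/x\le64v$.

*Step 4: the linear term.* By Lemma 9,

$$
Df(m)=\kappa\sigma^{2J}\mu\mu^\top+\frac{1-\varepsilon}\rho\Pi .
$$

Since $(1-\varepsilon)/\rho=A(\rho)/\rho\le\kappa$, its norm is at most $\kappa\le\sqrt n$. Thus $\operatorname{Var}V^{\mathrm{sym}}\le1+\Gamma\le C$. Furthermore,

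$$
\mathbb E\|(Df(m)-\Pi/\rho)\bar Y\|^2\le\sigma^{4J+2}+v\varepsilon^2\le Cv^2,
$$

because $\sigma^{4J+2}\le\sigma^4e^{-J\rho^2}\le Cv^2$ and $\varepsilon^2\le\varepsilon\le\sigma^2e^{-J\rho^2}\le Cv$.

Both claims now follow from $\Pi\bar Y=\Pi\bar X$ and $\mathbb E\|\rho^{-1}\Pi\bar Y\|^2\le v$. ∎

**Lemma 12 (Cyclic prototype).** *If $r,\rho\ge\sqrt3/2$, then $\operatorname{Var}V^{\mathrm{cyc}}\le C\sigma^2/n$.*

*Proof.* For $q\in[3/4,1]$ and independent features $X,X'$, the factor $F=1-\langle X,X'\rangle/q$ satisfies

$$
\mathbb EF^2\le1-\frac3{2q}+\frac1{q^2}\le\frac79,\qquad \operatorname{Var}F\le\frac{1-\rho^4}{q^2}\le4\sigma^2 .
$$

The factors of $H_j$ are independent. Telescoping the difference between the product of their second moments and the product of their squared means gives

$$
\operatorname{Var}H_j\le\sigma^2(7/9)^j+4j\sigma^2(7/9)^{j-1}.
$$

Each window in (2) meets at most $4j+1$ windows, including itself. The cyclic average of $H_j$ therefore has variance at most $(4j+1)\operatorname{Var}H_j/n$. Since $0<\gamma_j\le q_{j+1}^{-1/2}\le2/\sqrt3$, summing standard deviations over $j$ proves the claim. ∎

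### B.5 Exact Calibration

*Proof of Theorem 1.* Lemma 9 gives the expectation of each prototype. Independence and $0\le\varepsilon_k\le1$ give (5). The first bound in (6) is Lemma 11, and Lemmas 6 and 11 give $\operatorname{Var}\widehat D^{\mathrm{sym}}\le C\alpha_{\max}$.

For the finer variance bound, Lemma 11 implies

$$
\operatorname{Var}\langle V_i,\bar\theta_i\rangle\le2v_i\|\Pi_i\bar\theta_i\|^2+C\alpha_i^2v_i^2 .
$$

By the Cauchy–Schwarz inequality,

$$
\|\Pi_i\bar\theta_i\|^2\le\alpha_i\sum_{j\ne i}a_{ij}\|\Pi_i\mu_j\|^2\le2\alpha_i\sum_{j\ne i}a_{ij}(1-\langle\mu_i,\mu_j\rangle).
$$

The right-hand sides sum to at most $2\alpha_{\max}D^\star$. Both $\sum_i\alpha_i^2$ and $\sum_{i\ne j}a_{ij}^2$ are at most $\alpha_{\max}$. Lemma 6 completes the proof. ∎

*Proof of Corollary 2.* The hypothesis places $p$ within angle $\pi/6$ of $\mu$ almost surely. With positive probability, all $n$ features fall in any prescribed neighborhood of a support point. Hence the angle $\phi$ between a feature and $\mu$ is also at most $\pi/6$ almost surely.

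It follows that $\rho\ge\sqrt3/2$, so $\varepsilon\le4^{-N}\le2^{-n}$. We also have

$$
\sigma^2\le2\mathbb E(1-\cos\phi)\le\tfrac98\mathbb E\sin^2\phi,\qquad
\nu\ge\tfrac12\mathbb E\|\Pi p\|^2\ge\tfrac12\mathbb E\|\Pi\bar X\|^2=\frac{\mathbb E\sin^2\phi}{2n}.
$$

Thus $\sigma^2\le9n\nu/4$. For $M\le N$,

$$
\varepsilon\le\sigma^{2M}4^{M-N}\le(9\nu)^Mn^M2^{-n}\le\Big(\frac{9M\nu}{e\log2}\Big)^M\le(5M\nu)^M .
$$

Apply (5). The cyclic prototype with $r=1$ has the same expectation as the symmetric one. ∎

### B.6 Minimax Bias and Risk

When client $k$ has law $Q_{x_k}$, the expectation of any estimator is a polynomial of degree at most $n_k$ in $x_k$. For a set $S$ of clients and $i\in S$, write $a_i^S=\sum_{j\notin S}a_{ij}$.

**Lemma 13 (Moment-matching priors).** *There is an odd signed measure $\lambda$ on $\{r\le|x|\le1\}$, of total variation one, that annihilates polynomials of degree at most $n$ and satisfies $\int\operatorname{sgn}x\,d\lambda=L_n(r)$. The probability measures $\pi^\pm=2\lambda_\pm$ have equal moments through order $n$, and $\int\operatorname{sgn}x\,d\pi^\pm=\pm L_n(r)$.*

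*Proof.* The Hahn–Banach and Riesz theorems give a measure with every stated property except oddness. Its odd part still annihilates the polynomials and has the same integral against $\operatorname{sgn}$. The total variation of the odd part is at most one. Testing it against the best approximation error, which is positive by Lemma 8, shows that it is exactly one.

The two Jordan parts are reflections of each other, and each has mass $1/2$. The claims about $\pi^\pm$ follow. ∎

*Proof of Theorem 3(a).* Lemma 8 gives the bounds on $L_n(r)$. Abbreviate $L_{n_k}(r)$ to $L^{(k)}$, and note that $L^{(k)}<1$.

For the upper bound, let $F_k$ be an odd best approximant. Replace each monomial $x^{2j+1}$ by $X_1\prod_{l=1}^j\langle X_{2l},X_{2l+1}\rangle$. This gives a vector $V_k$ with mean $F_k(\rho_k)\mu_k$. We have

$$
\big|F_i(\rho_i)F_j(\rho_j)-(1+L^{(i)}L^{(j)})\big|\le L^{(i)}+L^{(j)} .
$$

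The estimator $1-\sum_{i\ne j}a_{ij}\langle V_i,V_j\rangle/(1+L^{(i)}L^{(j)})$ therefore has absolute bias at most

$$
\sum_{i\ne j}a_{ij}\frac{L^{(i)}+L^{(j)}}{1+L^{(i)}L^{(j)}}\le2\sum_k\alpha_kL^{(k)} . \tag{12}
$$

For the lower bound, give the clients outside $S$ the law $Q_1$. For $i\in S$, draw $x_i$ independently, either all from $\pi_i^+$ or all from $\pi_i^-$. Every estimator has the same mean under these two priors.

Pairs inside $S$ contribute equally to the two prior means of $D^\star$, as do pairs outside $S$. The two means therefore differ by $4\sum_{i\in S}a_i^SL^{(i)}$, and

$$
\mathcal B(r)\ge2\sum_{i\in S}a_i^SL^{(i)}.
$$

Averaging over a uniformly random set $S$ gives $\frac12\sum_i\alpha_iL^{(i)}$.

For $K=2$, we have $1-D^\star=\operatorname{sgn}x_1\operatorname{sgn}x_2$. Consider the signed measure

$$
\Lambda=\lambda_1\otimes(\operatorname{sgn}\cdot|\lambda_2|)+(\operatorname{sgn}\cdot|\lambda_1|)\otimes\lambda_2 .
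$$

It annihilates $1-\mathbb ET$, while its integral against $1-D^\star$ is $L^{(1)}+L^{(2)}$.

Write $\lambda_i=\operatorname{sgn}\cdot\,t_i|\lambda_i|$ with $t_i\in\{-1,1\}$. Under the probability measure $|\lambda_i|$, the sign $t_i$ has mean $L^{(i)}$. The total variation of $\Lambda$ is thus $\mathbb E|t_1+t_2|=1+L^{(1)}L^{(2)}$. The resulting lower bound equals the left side of (12). ∎

*Proof of Theorem 3(b).* By Lemma 8, each cyclic prototype has mean $A_k(\rho_k)\mu_k$, where $|1-A_k(\rho_k)|\le\min\{1,C\beta^{N_k}/\sqrt{N_k}\}$. Hence

$$
|\mathbb E\widehat D^{\mathrm{cyc}}-D^\star|\le C\sum_k\alpha_k\beta^{N_k}/\sqrt{N_k}.
$$

Lemmas 6 and 12 bound the variance by $C(1-r^2)\sum_k\alpha_k^2/n_k$. This proves the upper bounds.

Part (a) and $\mathcal R\ge\mathcal B^2$ give the first term of the lower bound. For the second term, averaging over a uniformly random set and applying Jensen's inequality shows that some $S$ satisfies

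$$
G:=\sum_{i\in S}\frac{(a_i^S)^2}{n_i}\ge\frac18\sum_i\frac{\alpha_i^2}{n_i}.
$$

Put $x_i=a_i^S/(2n_i\sqrt G)$, so that $\sum_{i\in S}n_ix_i^2=1/4$.

Let $e_1,e_2$ be orthonormal, and give clients outside $S$ the point mass at $e_2$. Client $i\in S$ is supported on the two points $re_1\pm\sqrt{1-r^2}\,e_2$. Its mean is $re_1+x_i\sqrt{1-r^2}\,e_2$ under the first hypothesis and $re_1-x_i\sqrt{1-r^2}\,e_2$ under the second.

Both configurations belong to $\mathcal P_r$. Their dispersions differ by $2\Delta$, where

$$
\Delta\ge2\sqrt{1-r^2}\sum_{i\in S}a_i^Sx_i=\sqrt{(1-r^2)G}.
$$

The squared Hellinger affinity of the two sample laws is $\prod_i(1-x_i^2)^{n_i}\ge3/4$, so their total variation distance is at most $1/2$. For any value of an estimator, the two squared errors average to at least $\Delta^2$. Integrating against the minimum of the two sample laws gives $\mathcal R(r)\ge\Delta^2/2$. ∎

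### B.7 Optimality Without Tuning

*Proof of Theorem 4(a).* Here $D^\star=2\alpha_i(1-\operatorname{sgn}x)$. Write $\mathbb ET=2\alpha_i(1-P(x))$, with $\deg P\le n_i\le2N_i$. Let $A$ be the polynomial of Lemma 9.

The hypothesis forces $P-A$ to vanish to order at least $N_i$ at both $1$ and $-1$. Hence $P=A+c(1-x^2)^{N_i}$ for some constant $c$. The biases at $\rho$ and $-\rho$ therefore differ by $4\alpha_i(1-A(\rho))=4\alpha_i\varepsilon_i$. One of them has modulus at least $2\alpha_i\varepsilon_i$, and (5) gives equality for $\widehat D^{\mathrm{sym}}$. ∎

*Proof of Theorem 4(b).* Support client $i$ on $\cos\theta\,e_1\pm\sin\theta\,e_2$, with mean $\cos\theta\,e_1+x\sin\theta\,e_2$. Give the other clients the point mass at $e_1$. Then

$$
D^\star=2\alpha_i\big(1-(1+x^2\tan^2\theta)^{-1/2}\big).
$$

Take a finite difference of order $n_i+1=2N_i$ in $x$, on a fixed equally spaced grid in $[-1/2,1/2]$. It annihilates $\mathbb ET$. By the binomial series, its value on $D^\star$ is $c'\theta^{2N_i}(1+o(1))$ as $\theta\to0$, with $c'\ne0$. The absolute bias is therefore at least $c\theta^{2N_i}$ at some grid point.

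All prototypes lie within angle $2\theta$ of their population directions. Thus $\nu_{\max}\le2\theta^2$, and the hypothesis of Corollary 2 holds for small $\theta$. ∎

*Proof of Theorem 4(c).* Theorem 1 bounds the risk by $4e^{-nh(r)}+C/K$, which gives the first claim. For the second, put $\ell=\log K$ and $\delta=10^{-4}$.

*Case $n\le\ell$.* Increasing $r$ shrinks the class, so we may assume $nh(r)=\delta\ell$. Then $r^2\ge1-e^{-\delta}$. Since $r^2\le h(r)$ and $\log(1/\beta)=2\log(1+r)+h(r)$,

$$
N\log(1/\beta)\le2\sqrt{n\delta\ell}+\delta\ell\le0.03\,\ell .
$$

Theorem 3(a) gives $\mathcal R(r)\ge K^{-0.06}/(C(\ell+1))$.

*Case $n>\ell$.* Put $R=\sqrt{\ell/n}$ and $M=2\lceil5\ell\rceil$. Then $r\le0.01R$. Apply Lemma 13 with degree $M$ and parameter $0.01$, and scale both priors by $R$. They are supported on $\{r\le|x|\le R\}$, and their expected signs are $\pm L$. By Lemma 8,

$$
L=L_M(0.01)\ge\frac{K^{-0.15}}{C\sqrt{\ell+1}}.
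$$

Relative to uniform signs $\zeta_1,\dots,\zeta_n$, a sample from $Q_x$ has density $\prod_l(1+x\zeta_l)$. By Parseval's identity, the squared $L^2$ distance between the two mixture densities is at most

$$
4\sum_{k>M}\binom nkR^{2k}\le4\sum_{k>M}\frac{\ell^k}{k!}\le4e^{-M+e\ell}\le4K^{-6}.
$$

The two mixtures are therefore within total variation $K^{-3}$.

Use these priors in the construction of B.6, with a set $S$ satisfying $\sum_{i\in S}a_i^S\ge1/4$. The prior means of $D^\star$ differ by at least $L$, while the joint sample laws are within total variation $K^{-2}$.

Clipping an estimator to $[0,2]$ cannot increase its risk. After clipping, its two prior means differ by at most $2K^{-2}$. Its worst absolute bias is thus at least $L/2-K^{-2}$.

In both cases, $\mathcal R(r)\ge K^{-1/3}$ once $K$ exceeds an absolute constant. ∎

### B.8 Randomized Evaluation

*Proof of Proposition 5.* Step 1 of Appendix A is conditionally unbiased by (3). For even $n$, the prototype $V^{\mathrm{sym}}$ is the average of its leave-one-out versions. It therefore suffices to check Steps 3–4 for $n=2J+1$.

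For standard Gaussian $(g_0,g)$,

$$
V^{\mathrm{sym}}=\frac\kappa{(2J-1)!!}\int_0^1\mathbb E_{g_0,g}\Big[\frac1n\sum_aX_a\prod_{l\ne a}\big(g_0+\mathrm iu\langle g,X_l\rangle\big)\Big]du . \tag{13}
$$

Indeed, both sides are symmetric and affine in each argument, so each is determined by its diagonal values. These agree by Lemma 9 and the identity

$$
\mathbb E(g_0+\mathrm iu\langle g,w\rangle)^{2J}=(2J-1)!!\,(1-u^2\|w\|^2)^J .
$$

Since $\kappa\,2^JJ!/(2J-1)!!=n$, changing measure in (13) proves conditional unbiasedness. The arithmetic–geometric mean inequality gives

$$
\sum_a\prod_{l\ne a}|g_0+\mathrm iu\langle g,X_l\rangle|\le\sum_l\big(g_0^2+\langle g,X_l\rangle^2\big)^J=nW .
$$

Thus $\|\Psi\|\le n$ outside $\mathcal E$.

The variable $t=1-\langle X_2,X_3\rangle$ is nonnegative with mean $\sigma^2$. Markov's inequality and a union bound give $\Pr(\mathcal E^c)\le n^2\sigma^2/2$.

On $\mathcal E$, every scalar factor in Step 1 lies in $[0,1]$. After the permutation, we therefore have $\|\Psi-\mu\|\le\|X_1-\mu\|+\kappa t$ and $t^2\le t$. Since $\mathbb E\|X_1-\mu\|^2\le2\sigma^2$,

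$$
\mathbb E\big[\|\Psi-\mu\|^2\mathbf 1_{\mathcal E}\big]\le(4+2n)\sigma^2 .
$$

Conditional variance is at most the conditional second moment about any fixed vector. Hence

$$
\mathbb E\|\Psi-V^{\mathrm{sym}}\|^2\le(4+2n+n^4/2)\sigma^2\le n^4\sigma^2 .
$$

Averaging $n^5$ conditionally independent draws adds at most $\sigma^2/n\le\min\{1,v\}$ to the variance of the prototype. Lemmas 6 and 11 finish the proof. ∎
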